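# The Multi-Phase k-Constrained Bipartite Matching Problem: Constant-Factor Approximations for Known and for Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract—** Time-slotted systems have to maintain an assignment between $n$ demands and $n$ resources while utilities vary and only $k$ assignments can be changed per slot. The known guarantees for this problem over $T$ slots decrease with $k/n$ or with $1/T$, even if all weights are given in advance. We remove both dependencies for every $k\ge 2$. Let $\rho=\lfloor k/2\rfloor/(k+2\lfloor k/2\rfloor)$, which equals $1/4$ for even $k$ and is always at least $1/5$. We give a polynomial-time $\rho$-approximation for the offline problem and show that it has no polynomial-time approximation scheme unless P = NP. Our main result concerns weights in $[0,1]$ that are revealed online by a random process which the assignments do not influence. Arbitrary correlations between edges and over time are allowed. Given a simulator that continues any history of the process, we obtain a $(\rho-\varepsilon)$-fraction of the value of the best online policy, up to an additive error $\delta$. For fixed $\varepsilon$, the running time is quasi-polynomial in $n$, $T$ and $1/\delta$. Finally, polynomial time suffices for the ratio $\rho$ if the weights follow one explicitly given Markov chain, and for the ratio $\rho/4$ if sub-bands of the terminals follow independent, explicitly given Markov chains.

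## I. INTRODUCTION

Resource assignments in communication networks are recomputed from slot to slot, and every modification has to be signaled. Berger, Gross and Harks [1] (see also [2]) model this by the $k$-constrained bipartite matching problem. In its multi-phase version, one seeks a sequence of $T$ perfect matchings of $K_{n,n}$ of maximum total weight, such that each matching has at most $k$ edges that its predecessor does not have.

For a single phase, they obtain a constant approximation ratio. For many phases the guarantees are much weaker. The best competitive ratio of a deterministic online algorithm is of order $k/n$. If all weights are known in advance, they achieve the larger of $\lfloor k/2\rfloor/n$ and $\Omega(1/T)$. These guarantees vanish when a large system with a narrow control channel runs for a long time, which is the situation in which the constraint matters most.

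The bound $k/n$ compares a scheduler with an opponent who knows the future. A system designer usually has a statistical model of the weights and needs to know how well the signaling budget can be spent under this model. The best online policy answers this question. However, it is the solution of a dynamic program over $n!$ matchings and exponentially many histories. In this paper we show how to obtain a constant fraction of its value without solving this program and without restricting the correlations.

### A. Illustrating Example

Consider the down-link of an OFDMA cell as in [1]. The weight of an edge is the number of bits that a terminal can receive on a resource block in the current frame. It is bounded because there is a highest modulation order. Fading is correlated across frequencies and need not be Markovian, and a common interferer couples different terminals.

An assignment that is signaled now typically stays in place for about $n/k$ frames. Its value therefore depends on the future channel states. It also depends on how soon a later assignment will displace it, which is in turn a matter of later predictions. Evaluating this dependence directly requires simulations nested to depth $T$. We show that a polylogarithmic depth is sufficient.

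### B. Contributions and Organization of the Paper

Throughout, $2\le k\le n$, and we write
$$\kappa=\lfloor k/2\rfloor,\qquad \rho=\frac{\kappa}{k+2\kappa}.$$

In Section II, we give a policy that obtains a $\rho$-fraction of the value of the best policy. It runs in polynomial time if the weights are known in advance or follow an explicitly given Markov chain. In particular, this is a constant-factor approximation for the offline problem of [1]. We also show that some constant loss is unavoidable unless P = NP.

Section III contains our main result, Theorem 5. For weights in $[0,1]$ from an arbitrary process that is not influenced by the assignments, a conditional simulator suffices to obtain $(\rho-\varepsilon)\mathrm{OPT}-\delta$, where $\mathrm{OPT}$ is the value of the best online policy. The running time is quasi-polynomial for fixed $\varepsilon$. We also show that recorded sample paths cannot replace the simulator.

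In Section IV, we consider sub-bands that follow independent, explicitly given Markov chains. Although the joint state space is exponential, we obtain the ratio $\rho/4$ in polynomial time. Section V discusses related work and the origin of our techniques, and Section VI concludes the paper.

## II. APPROXIMATION ALGORITHMS FOR THE MULTI-PHASE PROBLEM

We begin with the formal model. Let $G_n=K_{n,n}=(U\cup V,E_n)$, and let $M^0$ be a given perfect matching. In phase $t=1,\dots,T$, a random observation $\xi_t$ with finitely many possible values is revealed. The *history* $h^t=(\xi_1,\dots,\xi_t)$ determines the nonnegative weights $w^t_e$, $e\in E_n$, which are revealed with it. The joint distribution of the observations is arbitrary, but it does not depend on the chosen matchings.

A *policy* chooses a perfect matching $M^t$ with $|M^t\setminus M^{t-1}|\le k$ after seeing $h^t$. This constraint must hold in every phase and for every outcome. The value of the policy is $\mathbb E\sum_t w^t(M^t)$, and $\mathrm{OPT}$ is the largest value of a policy. It is attained by a deterministic policy, whose matchings we denote by $O^0=M^0,O^1,\dots,O^T$. If the observations are deterministic, we recover the offline problem of [1].

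The following observation from [1] allows us to work with matchings that are not perfect.

**Lemma 1.** *Let $M$ be a perfect matching and $N$ a matching with $|N\setminus M|\le\kappa$. Then there is a perfect matching $M'\supseteq N$ with $|M'\setminus M|\le k$.*

*Proof:* Remove from $M$ the at most $2\kappa$ edges that meet an edge of $N\setminus M$. None of them belongs to $N$. Add $N\setminus M$ and match the uncovered vertices arbitrarily. The number of new edges equals the number of removed edges. ∎

It is thus sufficient to produce matchings $N^0\subseteq M^0,N^1,\dots,N^T$ online with $|N^t\setminus N^{t-1}|\le\kappa$.

The online algorithm of [1] inserts a heaviest matching with $\kappa$ edges in every phase. Algorithm 1 does the same for modified weights. The modified weight $a^t_e$ is the expected weight that $e$ collects from phase $t$ on, until the algorithm itself displaces it.

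---

**Algorithm 1** A $\rho$-approximation for the multi-phase problem.

**Require:** The initial matching $M^0$, the parameter $k$ and the distribution of the observations.

**Ensure:** A feasible sequence $M^1,\dots,M^T$, chosen online.

1. Set $b^{T+1}=0$.
2. For $t=T,\dots,1$ and every history $h^t$:
   - set $a^t_e=w^t_e+\mathbb E[b^{t+1}_e\mid h^t]$ for all $e\in E_n$;
   - find a matching $S^t$ with at most $\kappa$ edges that maximizes $a^t(S^t)$, breaking ties by a fixed rule;
   - set $b^t_e=0$ if an endpoint of $e$ is covered by $S^t$, and $b^t_e=a^t_e$ otherwise.
3. Set $N^0=M^0$.
4. In phase $t$, let $N^t$ consist of $S^t$ and those edges of $N^{t-1}$ that have no endpoint covered by $S^t$. Extend $N^t$ to $M^t$ by Lemma 1.

---

**Theorem 1.** *The value of Algorithm 1 is at least $\frac{\kappa}{\min\{n,\,k+2\kappa\}}\,\mathrm{OPT}\ge\rho\,\mathrm{OPT}$.*

*Proof:* Let $X^0=M^0,X^1,\dots,X^T$ be any matchings such that $X^t$ is determined by $h^t$. The definition of $a^t$ gives $\mathbb E\,w^t(X^t)=\mathbb E[a^t(X^t)-b^{t+1}(X^t)]$. Summing over the phases, we get
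$$\mathbb E\sum_t w^t(X^t)=\mathbb E\,b^1(M^0)+\mathbb E\sum_t\big(a^t(X^t)-b^t(X^{t-1})\big).\tag{1}$$
For $X^t=N^t$, the $t$-th summand on the right equals $a^t(S^t)$.

Now consider $X^t=O^t$. Let $Y$ be the set of edges of $O^t$ that are not in $O^{t-1}$ or have an endpoint covered by $S^t$. Then $Y$ is a matching with at most $z=\min\{n,k+2\kappa\}$ edges. Its $\kappa$ heaviest edges, or all its edges if there are fewer, are a candidate for $S^t$. Hence $a^t(Y)\le (z/\kappa)\,a^t(S^t)$.

Every other edge $e$ of $O^t$ belongs to $O^{t-1}$ and satisfies $a^t_e=b^t_e$. As $b^t\ge0$, the $t$-th summand in (1) is at most $(z/\kappa)\,a^t(S^t)$. The first term on the right of (1) is nonnegative and is the same for both sequences, so the claim follows. ∎

**Corollary 1.** *The offline problem has a deterministic $\rho$-approximation with running time $O(Tn^3)$. If $(\xi_t)$ is an explicitly given Markov chain with $Q$ states and $w^t$ depends only on $t$ and $\xi_t$, then a policy of value at least $\rho\,\mathrm{OPT}$ can be computed with $O(T(Qn^3+Q^2n^2))$ arithmetic operations.*

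*Proof:* By backward induction, $a^t$, $S^t$ and $b^t$ depend only on $t$ and $\xi_t$. For each such pair, the expectation takes $O(Qn^2)$ operations, and $S^t$ is found with $O(n^3)$ operations by successive shortest paths. The offline problem is the case $Q=1$. ∎

We next show that the ratio cannot be brought arbitrarily close to one. We use the following result of Feige [3]. Consider formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a $(1-\gamma)$-fraction of the clauses can be satisfied.

**Theorem 2.** *It is NP-hard to approximate the offline problem with a ratio larger than $1-\gamma/176$, even if $T=4$, $k=7n/8$ and all weights are in $\{0,1\}$.*

*Proof:* Given such a formula with $m$ clauses, we construct two spanning subgraphs $H_3$ and $H_4$ of $G_n$.

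For every variable, $H_3$ contains a cycle with edges $c_1,\dots,c_{20}$. The $i$-th occurrence of the variable is represented by $c_{4i-2}$ if it is positive and by $c_{4i-1}$ if it is negative. These *occurrence edges* are pairwise disjoint. The two perfect matchings of the cycle correspond to the truth values, and each contains exactly the occurrence edges of the true literals.

For every clause, $H_4$ contains its three occurrence edges $u_1v_1,u_2v_2,u_3v_3$. It also contains two new vertices of $V$ adjacent to $u_1,u_2,u_3$ and two new vertices of $U$ adjacent to $v_1,v_2,v_3$. Every perfect matching of this component contains exactly one occurrence edge, and each of the three can be chosen.

In $H_3$, we pair the four new vertices of each clause by two isolated edges. Every cycle has five vertices in $U$ and five in $V$ that lie on no occurrence edge. In $H_4$, we pair the former by isolated edges with the latter of the next cycle, in some cyclic order of the variables. Thus $n=8m$, and the only common edges of $H_3$ and $H_4$ are the occurrence edges. Let $k=n-m$ and $w^1=w^2=0$. Let $w^3$ and $w^4$ be the indicator functions of $H_3$ and $H_4$.

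Suppose that the formula is satisfiable. Then $H_3$ and $H_4$ have perfect matchings with $m$ common edges. Since $3\kappa\ge n$, Lemma 1 lets us reach the first one in three phases from any $M^0$. Hence $\mathrm{OPT}=2n$.

Now suppose that at most $(1-\gamma)m$ clauses can be satisfied, and consider a solution of weight $2n-d$. For $t=3,4$, call a component of $H_t$ *bad* if it meets an edge of $M^t\setminus H_t$. There are at most $2d$ bad components, and all other components are perfectly matched by their own edges.

Among the edges of $M^3\cap M^4$, at most $d$ are not occurrence edges, and at most $10d$ are occurrence edges of bad components. The remaining ones belong to distinct clauses. These clauses are satisfied by the truth values of the cycles that are not bad. Therefore
$$m\le|M^3\cap M^4|\le 11d+(1-\gamma)m,$$
and so $d\ge\gamma m/11=(\gamma/176)\cdot 2n$. ∎

## III. THE ONLINE PROBLEM WITH ARBITRARY CORRELATIONS

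In general, Algorithm 1 has to visit exponentially many histories. In this section we assume that $w^t_e\in[0,1]$ and that the process is accessible only through a *conditional simulator*. Given a history $h^t$ of positive probability, the simulator returns a fresh sample of $\xi_{t+1},\dots,\xi_T$ from the conditional distribution, together with the weights. A call to the simulator counts as one step, and so does an arithmetic operation, power or exponential of real numbers.

We first reduce the problem to a fractional one. We then solve the fractional problem with simulations of small nesting depth.

### A. Online Rounding

Let $y^0$ be the incidence vector of $M^0$. A *fractional schedule* is a sequence of nonnegative vectors $y^1,\dots,y^T$ such that
$$\sum_{e\ni v}y^t_e\le1\quad\text{for all } v \text{ and } t,\qquad \sum_e\,(y^t_e-y^{t-1}_e)^+\le k\quad\text{for all } t.$$

**Theorem 3.** *Let $\sigma\in(0,1)$. There is a randomized algorithm that receives a fractional schedule phase by phase and outputs feasible perfect matchings online. For every fixed schedule, it satisfies $\Pr[e\in M^t]\ge\rho\,y^t_e-\sigma$ for all $e$ and $t$. Its running time per phase is polynomial in $n$ and $1/\sigma$.*

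*Proof:* Let $\Delta=\lceil n^2/\sigma\rceil$ and $C=2\Delta+\lceil(\Delta k+n^2)/\kappa\rceil$. We maintain a multigraph with $\lfloor\Delta y^t_e\rfloor$ copies of each edge $e$, together with a proper edge coloring with $C$ colors. Initially, the copies of each edge of $M^0$ have the colors $1,\dots,\Delta$.

In phase $t$, we first delete the surplus copies. We then insert the missing copies one at a time. There are at most $\Delta k+n^2$ of them. Each one receives a color that is absent at both of its endpoints and has been given to fewer than $\kappa$ new copies in this phase. The degrees never exceed $\Delta$, so the first condition excludes at most $2\Delta-2$ colors. The second excludes at most $(\Delta k+n^2)/\kappa$ colors. Hence a suitable color exists.

Before the first phase, choose one color uniformly at random, and let $N^t$ be its class after phase $t$. Then $N^0\subseteq M^0$ and $|N^t\setminus N^{t-1}|\le\kappa$, so Lemma 1 applies. Since $C\le\Delta/\rho+2n^2$, we have $\Delta/C\ge\rho-2\rho^2n^2/\Delta\ge\rho-\sigma/2$. Also $1/C\le\sigma/2$. Therefore
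$$\Pr[e\in N^t]=\lfloor\Delta y^t_e\rfloor/C\ge\rho\,y^t_e-\sigma.\qquad ∎$$

### B. Computing a Fractional Schedule by Simulation

The constraints of a fractional schedule link consecutive phases, so a direct iterative method moves information by only one phase per iteration. We use different variables, for which every constraint involves a single phase and every reward depends directly on all earlier phases that it needs.

For each edge $e$ and $1\le s\le r\le T$, we introduce a positive variable $x(e,s,r)$, which *belongs to phase $r$*. It is the capacity reserved in phase $r$ for the part of $e$ that was inserted in phase $s$. The *resources* of phase $r$ are the $2n$ vertices and the signaling budget, denoted by $*$. Their *loads* are
$$L(v,r)=\sum_{e\ni v}\sum_{s\le r}x(e,s,r),\qquad L(*,r)=\frac1k\sum_e x(e,r,r),$$
where the edges of $M^0$ are omitted from the sum defining $L(*,1)$.

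An edge has to be held without interruption. The part of $e$ that was inserted in phase $s$ and is still usable in phase $t$ is therefore $\min_{s\le r\le t}x(e,s,r)$. For a parameter $q\ge1$, we replace this minimum by the smooth lower bound
$$\mu(e,s,t)=\Big(\sum_{r=s}^t x(e,s,r)^{-q}\Big)^{-1/q}.$$
For $s\le r\le t$, put
$$\alpha(e,s,r,t)=\Big(\frac{\mu(e,s,t)}{x(e,s,r)}\Big)^q,\qquad d(e,s,r,t)=\alpha(e,s,r,t)^{1+1/q}.$$
The number $d$ is the derivative of $\mu$ with respect to $x(e,s,r)$. Suppressing $e,s,t$, we have
$$\sum_r\alpha(r)=1,\qquad d(r)\le\alpha(r),\qquad d(r)\,x(r)=\alpha(r)\,\mu,\qquad \sum_r d(r)\ge T^{-1/q}.\tag{2}$$
The last inequality follows from the convexity of $\alpha\mapsto\alpha^{1+1/q}$. The *marginal reward* of a variable is
$$R(e,s,r)=\sum_{t\ge r}w^t_e\,d(e,s,r,t)\in[0,T].$$

Fix $\varepsilon\in(0,1/10]$ and $\delta\in(0,1]$. We use the parameters
$$Z=\frac{nT}{\varepsilon\delta},\quad\theta=Z^{-4},\quad\Lambda=5\ln Z,\quad q=\frac\Lambda\varepsilon,\quad\eta=\frac{\varepsilon}{4q},$$
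$$K=\Big\lceil\frac{8\Lambda^2}{\varepsilon^3}\Big\rceil,\qquad B=\Big\lceil\Big(\frac{4Kn^2T^3}{\delta}\Big)^2\Big\rceil.$$

Every variable $i=(e,s,r)$ takes values $x_0(i)\le\dots\le x_K(i)$ in successive *rounds*. A subscript $j$ indicates that a quantity is evaluated at $x_j$. In round $j$, the resource $u$ of phase $r$ has the *price*
$$\pi_j(u,r)=\theta\exp\big(qL_j(u,r)-qj/K\big).$$
The price $P_j(i)$ of a variable is the sum of the prices of the resources of its phase, each multiplied by the coefficient of the variable in the corresponding load.

A variable grows when its estimated marginal reward is at least its price. Prices are known in the current phase. Marginal rewards depend on future values of the variables, but only on those of the same round. They can therefore be estimated by simulating the algorithm with fewer rounds.

---

**Algorithm 2** The procedure $\mathrm{STEP}(J,t)$.

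**Require:** A history $h^t$ and the values $x_0,\dots,x_J$ of all variables of the phases before $t$.

**Ensure:** The values $x_0,\dots,x_J$ of all variables of phase $t$.

1. Set $x_0(i)=\theta$ for all variables $i$ of phase $t$.
2. For $j=0,\dots,J-1$:
   - Repeat the following $B$ times independently. Draw a continuation of $h^t$. Starting from a private copy of the values $x_0,\dots,x_j$ up to phase $t$, run $\mathrm{STEP}(j,t+1),\dots,\mathrm{STEP}(j,T)$ along this continuation. Evaluate $R_j(i)$ for all variables $i$ of phase $t$.
   - Let $\hat A_j(i)$ be the average of the $B$ values of $R_j(i)$. Call $i$ *active* in round $j$ if $\hat A_j(i)\ge P_j(i)$.
   - Set $x_{j+1}(i)=\exp(\eta)\,x_j(i)$ if $i$ is active, and $x_{j+1}(i)=x_j(i)$ otherwise.

---

In phase $t$ of the real process, we call $\mathrm{STEP}(K,t)$ and output
$$y^t_e=\exp(-2\varepsilon)\sum_{s\le t}\ \min_{s\le r\le t}x_K(e,s,r).\tag{3}$$

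From now on, all quantities refer to this real run. Let $\mathcal F_t$ comprise everything observed and computed up to the end of phase $t$. For a variable $i$ of phase $t$, let $A_j(i)=\mathbb E[R_j(i)\mid\mathcal F_t]$. We first bound the sampling error and the loads.

**Lemma 2.** *For every $j<K$, we have $\mathbb E\sum_i|\hat A_j(i)-A_j(i)|\le\delta/(4K)$.*

*Proof:* The first $j$ iterations of $\mathrm{STEP}(K,t')$ coincide with $\mathrm{STEP}(j,t')$. They read only $h^{t'}$ and the values $x_0,\dots,x_j$ of earlier phases, and they use fresh samples. Moreover, given $h^t$, the samples drawn up to phase $t$ are independent of the real future.

Consequently, given $\mathcal F_t$, the real continuation together with its values $x_j$ has the distribution from which the simulated ones were drawn in iteration $j$ of phase $t$. This distribution depends only on $h^t$ and on the values $x_0,\dots,x_j$ up to phase $t$. Conditional on these data, $\hat A_j(i)$ is the average of $B$ independent numbers in $[0,T]$ with mean $A_j(i)$. Its expected absolute error is thus at most $T/\sqrt B$. There are at most $n^2T^2$ variables, and the claim follows from the choice of $B$. ∎

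**Lemma 3.** *For every outcome, all loads are at most $\exp(2\varepsilon)\le2$ in every round, and (3) is a fractional schedule.*

*Proof:* The initial loads are at most $n^2T\theta\le1$. A load grows in round $j$ only if it involves an active variable. The price of this variable is at most $T$, so the price of the resource is at most $kT\le nT$. This implies
$$qL_j\le q+\ln(nT/\theta)\le q+\Lambda=q(1+\varepsilon).$$
Hence $L_{j+1}\le(1+\varepsilon)\exp(\eta)\le\exp(2\varepsilon)$.

The vertex loads now give the first condition for a fractional schedule. For $t\ge2$, the minima in (3) with $s<t$ do not increase from phase $t-1$ to phase $t$. Thus $(y^t_e-y^{t-1}_e)^+\le\exp(-2\varepsilon)\,x_K(e,t,t)$. The same bound holds for $t=1$ and $e\notin M^0$, while $y^1_e\le1=y^0_e$ for $e\in M^0$. The bound on $L_K(*,t)$ gives the second condition. ∎

For a triple $(e,s,t)$, let $\varphi_j(e,s,t)$ be the sum of $\alpha_j(e,s,r,t)$ over those $r\in[s,t]$ for which $(e,s,r)$ is active in round $j$. The next lemma is the reason why few rounds suffice. Although up to $T$ variables can limit a reward one after the other, the active ones carry little of its weight $\alpha$ in an average round.

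**Lemma 4.** *For every outcome and every triple $(e,s,t)$, we have $\sum_{j<K}\varphi_j\le\varepsilon K$. Moreover, for $j<K$,*
$$\mu_{j+1}-\mu_j\ge\exp(-\varepsilon/2)\sum_{r=s}^t d_j(r)\big(x_{j+1}(r)-x_j(r)\big).\tag{4}$$

*Proof:* The update rule gives $\mu_{j+1}^{-q}=\mu_j^{-q}\big(1-\varphi_j(1-\exp(-q\eta))\big)$. Since $q\eta=\varepsilon/4$, we obtain
$$\ln\frac{\mu_{j+1}}{\mu_j}\ge\frac{\varphi_j(1-\exp(-q\eta))}{q}\ge\exp(-\varepsilon/4)\,\eta\,\varphi_j.\tag{5}$$
All variables start at $\theta$ and stay at most $2$ by Lemma 3. As $\mu$ is monotone and homogeneous of degree one, $\mu_K/\mu_0\le2/\theta\le\exp(\Lambda)$. Summing (5) over the rounds yields $\sum_j\varphi_j\le2\Lambda/\eta=8\Lambda^2/\varepsilon^2\le\varepsilon K$.

For the second claim, we use $\mu_{j+1}-\mu_j\ge\mu_j\ln(\mu_{j+1}/\mu_j)$. By (2), $\mu_j\varphi_j$ is the sum of $d_j(r)x_j(r)$ over the active $r$. For these $r$, we have $x_{j+1}(r)-x_j(r)\le\eta\exp(\eta)\,x_j(r)$, and the other variables do not change. Now (4) follows from (5) and $\eta\le\varepsilon/4$. ∎

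We compare the optimum and our schedule through the expected total price. Let
$$D_j=\mathbb E\sum_{u,r}\pi_j(u,r),\qquad \bar D=\frac1K\sum_{j<K}D_j.$$

**Lemma 5.** $\bar D\ge(1-2\varepsilon)\,\mathrm{OPT}-\delta/4$.

*Proof:* Set $x^*(e,s,t)=1$ if $e\in O^s\cap\dots\cap O^t$ and either $s=1$ or $e\notin O^{s-1}$. Otherwise, set $x^*(e,s,t)=0$. Then $x^*(e,s,t)$ is determined by $h^t$ and is nonincreasing in $t$. All loads of $x^*$ are at most one, and $\mathrm{OPT}=\mathbb E\sum_{e,s,t}w^t_e\,x^*(e,s,t)$.

Fix a round $j$. By (2) and $T^{-1/q}\ge1-\varepsilon$, the sum of $d_j(e,s,r,t)$ over the inactive $r$ is at least $1-\varepsilon-\varphi_j(e,s,t)$. We multiply by $w^t_e\,x^*(e,s,t)$, sum over all triples and use $x^*(e,s,t)\le x^*(e,s,r)$. This gives
$$\sum_{e,s,t}w^t_e\,x^*(e,s,t)\big(1-\varepsilon-\varphi_j(e,s,t)\big)\le\sum_{i\text{ inactive}}x^*(i)\,R_j(i).\tag{6}$$

For a variable $i$ of phase $r$, both $x^*(i)$ and the event that $i$ is inactive are determined by $\mathcal F_r$. Under the expectation we may therefore replace $R_j(i)$ by $A_j(i)$. An inactive variable satisfies $\hat A_j(i)<P_j(i)$. Furthermore, $\sum_i x^*(i)P_j(i)\le\sum_{u,r}\pi_j(u,r)$, because the loads of $x^*$ are at most one. By Lemma 2, the expectation of the right side of (6) is thus at most $D_j+\delta/(4K)$.

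We now average over $j$. By the first part of Lemma 4, the average of the left side has expectation at least $(1-2\varepsilon)\mathrm{OPT}$. ∎

**Lemma 6.** *Let $F_j=\mathbb E\sum_{e,s,t}w^t_e\,\mu_j(e,s,t)$. Then $F_K\ge\exp(-\varepsilon)\bar D-\delta/2$.*

*Proof:* By (4) and the definition of the marginal rewards,
$$F_{j+1}-F_j\ge\exp(-\varepsilon/2)\,\mathbb E\sum_iR_j(i)\big(x_{j+1}(i)-x_j(i)\big).$$
The increment of a variable is determined in its own phase, so we may again replace $R_j(i)$ by $A_j(i)$. By Lemma 3, each variable and each load increases by at most $2\eta\le1$ in a round. A variable increases only if $\hat A_j(i)\ge P_j(i)$. Lemma 2 therefore yields
$$F_{j+1}-F_j\ge\exp(-\varepsilon/2)\,\mathbb E\sum_{u,r}\pi_j(u,r)\big(L_{j+1}(u,r)-L_j(u,r)\big)-\frac{\delta}{4K}.$$

For each resource we have $q(L_{j+1}-L_j)\le2q\eta=\varepsilon/2$, and hence
$$\exp(q/K)\,\pi_{j+1}-\pi_j=\pi_j\big(\exp(q(L_{j+1}-L_j))-1\big)\le\exp(\varepsilon/2)\,q\,\pi_j\,(L_{j+1}-L_j).$$
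Summing over the rounds and using $F_0\ge0$, we get
$$F_K\ge\frac{\exp(-\varepsilon)}q\sum_{j<K}\big(\exp(q/K)D_{j+1}-D_j\big)-\frac\delta4.$$
The sum is at least $(\exp(q/K)-1)K\bar D-\exp(q/K)D_0$. As $\exp(q/K)\le2$, this is at least $q\bar D-2D_0$.

It remains to bound $D_0$. We have $Z\ge20$, and the initial loads satisfy $qL_0\le qn^2T\theta\le5\ln Z/Z^2\le1$. There are at most $3nT$ resources, so $D_0\le9nT\theta\le\delta/8$. Since $q\ge 1$, the claim follows. ∎

**Theorem 4.** *The vectors (3) form a fractional schedule with*
$$\mathbb E\sum_{t,e}w^t_e\,y^t_e\ge(1-5\varepsilon)\,\mathrm{OPT}-\delta.$$
*They are computed online in $Z^{O(\varepsilon^{-3}\log^2Z)}$ steps.*

*Proof:* Feasibility is Lemma 3. Since $\mu$ is a lower bound on the minimum, the expected weight is at least $\exp(-2\varepsilon)F_K$. By Lemmas 5 and 6, this is at least $\exp(-3\varepsilon)(1-2\varepsilon)\mathrm{OPT}-\delta$, which gives the stated bound.

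A call of $\mathrm{STEP}(J,\cdot)$ directly makes at most $BT$ calls of $\mathrm{STEP}(j,\cdot)$ for each $j<J$. By induction, it involves at most $(1+BT)^J$ calls in total. Apart from its recursive calls, each call takes $Z^{O(1)}$ steps. Finally, $BT=Z^{O(1)}$ and $K=O(\varepsilon^{-3}\log^2Z)$. ∎

### C. Approximating the Optimal Policy

We can now combine the two parts.

**Theorem 5.** *Let $2\le k\le n$. Let the weights lie in $[0,1]$ and be generated by an arbitrary process, not influenced by the matchings, for which a conditional simulator is given. For all $\varepsilon,\delta\in(0,1)$, there is a randomized online policy that never changes more than $k$ edges in a phase and has value at least*
$$(\rho-\varepsilon)\,\mathrm{OPT}-\delta.$$
*It uses $Z^{O(\varepsilon^{-3}\log^2Z)}$ steps, where $Z=nT/(\varepsilon\delta)$.*

*Proof:* Apply Theorem 4 with $\varepsilon/10$ and $\delta/2$. Round the schedule by Theorem 3 with $\sigma=\delta/(2n^2T)$. The random color is independent of the weights and of the schedule. The value is therefore at least $\rho\big((1-\varepsilon/2)\mathrm{OPT}-\delta/2\big)-\delta/2$. ∎

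The additive error can often be removed. A policy may insert the heaviest edge in every phase, so $\mathrm{OPT}\ge\sum_t\mathbb E\max_ew^t_e$. Suppose that a lower bound $\lambda\in(0,1]$ on this sum is known. Then $\delta=\varepsilon\lambda$ yields the ratio $\rho-2\varepsilon$. For fixed $\varepsilon$, the running time is quasi-polynomial whenever $1/\lambda$ is polynomially bounded.

It is essential that the simulator can continue the observed history. With recorded sample paths alone, the barrier $k/n$ of [1] returns.

**Theorem 6.** *Let $T\ge\lceil n/\kappa\rceil$ and $Q\ge1$. For every algorithm whose only information about the process consists of $Q$ independent complete sample paths, there is a process with weights in $\{0,1\}$ on which its value is at most $\frac{k+2}{n}\,\mathrm{OPT}$.*

*Proof:* Choose perfect matchings $f(1),\dots,f(Qn)$ independently and uniformly. Let $\xi_1$ be uniform on $\{1,\dots,Qn\}$. Nothing further is revealed before phase $T$, and all weights before phase $T$ are zero. Let $w^T$ be the indicator function of $f(\xi_1)$. By Lemma 1, $\mathrm{OPT}=n$ for every $f$.

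With probability at least $1-1/n$, the real value of $\xi_1$ occurs in no sample. In this case $f(\xi_1)$ is uniform and independent of $M^{T-1}$, so the two matchings share one edge in expectation. The last phase adds at most $k$ edges. The value of the algorithm, averaged over $f$, is thus at most $(k+1)+n\cdot\frac1n$. The same bound holds for some fixed $f$. ∎

## IV. APPLICATION TO INDEPENDENTLY FADING SUB-BANDS

We return to the OFDMA cell and consider a model that admits a polynomial running time. The edges are partitioned into *groups*, and all edges of a group are incident with the same terminal in $U$. A group may be a single edge, a sub-band, or the whole band of a terminal.

Each group $g$ has its own Markov chain, with an explicitly given initial distribution and transition probabilities $p^t_g(\omega',\omega)$ from phase $t-1$ to phase $t$. The chains are independent, and the observation in phase $t$ consists of their states. The weight of $e\in g$ is a given function $w^t_e(\omega)$ of the current state of $g$.

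**Theorem 7.** *In this model, a randomized policy of value at least $(\rho/4)\,\mathrm{OPT}$ can be computed and executed in polynomial time.*

*Proof:* A matching contains at most one edge of each group. We write $\bot$ if it contains none, and set $w^t_\bot=0$. For $f,f'\in g\cup\{\bot\}$, we introduce a variable $z^t_g(\omega,f,f')\ge0$. It stands for the probability that $g$ is in state $\omega$ in phase $t$, held $f$ in phase $t-1$, and holds $f'$ in phase $t$. We maximize $\sum w^t_{f'}(\omega)\,z^t_g(\omega,f,f')$ subject to
$$\sum_{f'}z^t_g(\omega,f,f')=\sum_{\omega',f''}z^{t-1}_g(\omega',f'',f)\,p^t_g(\omega',\omega)\quad\text{for all } g,\omega,f \text{ and } t\ge2,$$
$$\sum_{g,\omega,f}\ \sum_{f'\ni v}z^t_g(\omega,f,f')\le1\quad\text{for all } v \text{ and } t,$$
$$\sum_{g,\omega,f}\ \sum_{f'\notin\{f,\bot\}}z^t_g(\omega,f,f')\le k\quad\text{for all } t.$$
For $t=1$, the right side of the first constraint is the initial probability of $\omega$ if $g$ holds $f$ in $M^0$, and zero otherwise. This linear program has polynomial size. Every policy induces a feasible solution with the same value, so its optimum is at least $\mathrm{OPT}$.

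Given an optimal solution, each group runs a virtual policy with its own random choices. In state $\omega$, having held $f$, it chooses $f'$ with probability proportional to $z^t_g(\omega,f,f')$. By induction on $t$, the virtual policies realize the probabilities $z$, and different groups are independent.

A *run* is a maximal interval of phases in which a group virtually holds the same edge. The runs of the edges of $M^0$ start in phase $0$. Mark each run at its start, independently, with probability $\beta=\rho/2$. Marked runs that start in phase $0$ are accepted. A marked run that starts in phase $s\ge1$ is accepted if both of the following conditions hold:

- in phase $s$, no other group has a marked run on an edge that shares an endpoint with its edge;
- fewer than $\kappa$ other groups start a marked run in phase $s$.

Let $N^t$ consist of the edges whose accepted runs contain $t$. Suppose that two of these edges shared a vertex. Their runs cannot both start in phase $0$, so a run that starts no earlier than the other would violate the first condition. Thus $N^t$ is a matching. The second condition gives $|N^t\setminus N^{t-1}|\le\kappa$, and Lemma 1 applies.

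Finally, condition on the states and virtual choices of one group in all phases, and consider one of its runs. Both conditions depend only on the other groups. By the constraints of the linear program, the first fails with probability at most $2\beta$. By Markov's inequality, the second fails with probability at most $\beta k/\kappa$. The sum of these bounds is $\beta/\rho=1/2$. The run is therefore accepted with probability at least $\beta/2=\rho/4$, and we collect at least this fraction of the optimum of the linear program. ∎

## V. RELATED WORK

The multi-phase problem was introduced in [1]. To our knowledge, no approximation ratio independent of both $T$ and $k/n$ was known for it. Other multistage matching problems place the transitions in the objective function. Gupta, Talwar and Wieder [4] show strong inapproximability for the minimization version with perfect matchings. Bampis et al. [5] and Chimani, Troost and Wiedera [6] study versions that reward common edges of consecutive matchings. The reduction in Theorem 2 exploits the same source of hardness as their work. Solomon and Solomon [7] transform one given matching gradually into another.

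For general multistage problems with a simulator, the sampling methods of Kearns, Mansour and Ng [8] and of Swamy and Shmoys [9] have running times that are exponential in the number of stages. The results closest to Section III are those of Goldberg and Chen [10] on optimal stopping and of Cetin, Chen and Goldberg [11] on stochastic packing. They allow general correlations and evaluate an iterative method by nested simulation, an idea that we adopt. Their nesting depth grows polynomially with the inverse of a normalized additive error. Here $\mathrm{OPT}$ may be a polynomially small fraction of the trivial bound $nT$. Theorem 4 provides a multiplicative guarantee with a depth that is polylogarithmic in $n$, $T$ and $1/\delta$.

Several other ingredients have known origins. Algorithm 1 is in the spirit of local ratio algorithms for interval scheduling [12] and of linear value function approximations for reusable resources [13]. Exponential prices with simultaneous multiplicative increases come from the parallel algorithms for positive linear programs of Luby and Nisan [14] and Young [15]. Converting few parallel rounds into a local algorithm goes back to Parnas and Ron [16]. Our analysis extends these methods to rewards that require an edge to be held without interruption. Edge colorings are an established tool for rounding changing fractional matchings; see Wajc [17]. Section IV combines a relaxation familiar from restless bandits [18] with the thinning argument of contention resolution [19].

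## VI. CONCLUSIONS

We have shown that the offline multi-phase $k$-constrained bipartite matching problem admits a constant-factor approximation, and no approximation scheme unless P = NP. For random weights in $[0,1]$, nearly the same constant can be obtained online against the best online policy, up to a small additive error. This requires a conditional simulator and quasi-polynomial time, but no assumption on the correlations. For the two explicit Markov models considered, constant ratios are obtained in polynomial time.

Two questions remain open. We do not know whether the running time in Theorem 5 can be made polynomial. We also do not know the best constant: for even $k$, there is a large gap between the ratio $1/4$ and the bound of Theorem 2.
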